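# A Complex Filled Function without Spurious Minimizers for Polynomial Optimization under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filled function on $\mathbb C^n$ is proposed for the global minimization of a polynomial whose gradient satisfies a growth condition. The condition holds whenever the complex gradient map is proper, and for almost every linear perturbation of any polynomial. The filled function is coercive, it is infinite at the stationary points already found, and each of its local minimizers is a stationary point not yet found. Steepest descent succeeds from almost every initial point, and the construction degenerates exactly when no stationary point is left. If the data are rational and all complex stationary points are nondegenerate, a randomized search finds the $(k+1)$-th of them in time polynomial in $k$, the input size, the size of the data in the growth condition, and the logarithm of a condition number. The new point need not be real or lower than the earlier ones. The number of cycles equals the number of complex stationary points and can be exponential in $n$.

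**Key words:** Global optimization, Filled function method, Polynomial optimization, Deflation, Padé approximation

## 1. Introduction

Many methods of global optimization try to reduce the problem to a sequence of local minimizations. Filled function and tunneling methods [9, 15, 22] modify the objective so that a local search leaves the current minimizer. Deflation methods [4, 8] modify a system of equations so that known solutions are not found again. In both cases the search may stop at a useless point or drift away, and its failure does not show that nothing remains to be found.

This paper considers the problem

$$(P)\qquad \min_{x\in X} f(x),$$

where $f$ is a real polynomial of degree $d\ge2$, the set $X\subset\mathbb R^n$ is compact, and the minimizers lie in its interior. They are then zeros of $F=\nabla f$. Let $S$ be the set of all zeros of $F$ in $\mathbb C^n$.

Ge [9] asked that a filled function turn the current basin into a hill, have no minimizers or saddle points in higher basins, and lead to a lower basin. Zhang, Ng, Li and Tian [22] proposed such a function and examined its *range of success*, the set of initial directions from which the search works. In one planar example this range covers $74^\circ$ or $64^\circ$, depending on a parameter. Their grids of initial points grow exponentially with $n$, and they concluded that global structural information is needed to identify a search direction.

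Deflation has a related defect. Given $k$ known zeros $z_j$, the classical function

$$\|F(z)\|\Big/\prod_{j=1}^k\|z-z_j\| \tag{1.1}$$

ceases to be coercive once $k\ge d-1$, although $F$ may have $(d-1)^n$ zeros. The shift used in [8] restores the growth, but gives no guarantee against spurious minimizers.

The structural information used here is one inequality.

**(A)** There are a polynomial $J$ with $J(0)\ne0$, an integer $\alpha\ge1$ and a constant $C$ such that

$$|J(F(z))|\,(1+\|z\|)\le C(1+\|F(z)\|)^\alpha,\qquad z\in\mathbb C^n .$$

Under (A), for every set $Z\subsetneq S$ of known points, we construct a function $p$ on $\mathbb C^n$ with the following properties.

(Q1) $p(z)\to+\infty$ as $z\to Z$ and as $\|z\|\to\infty$.

(Q2) Every local minimizer of $p$ belongs to $S\setminus Z$.

(Q3) $p$ has a minimizer.

These differ from Ge's requirements: the search leads to a new stationary point, which may be higher or nonreal. In return, almost every initial point succeeds and there is an exact stopping test. For rational data and nondegenerate stationary points, a cycle also has polynomial cost in the sense of Theorem 3.3.

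We know of no earlier construction with (Q1)–(Q3) in this generality for $n\ge2$. As to cost, homotopy methods find one projective zero of a polynomial system in polynomial average or smoothed time [5, 13]. Their bounds for an individual system are polynomial in a condition number, while logarithmic dependence is known for $n=1$ [11]. Symbolic methods [1, 18] find all solutions together, in time polynomial in a Bézout number or a geometric degree, each at least the number of solutions. Monodromy methods [7] produce new solutions from old ones, and are analyzed under a probabilistic model of the monodromy. Our bound holds for each individual system, is polynomial in the logarithm of the condition number, and depends on the number of solutions *already known*, however many remain. No improvement on symbolic methods is claimed for the total time needed to find all solutions.

Section 2 constructs the filled function and proves (Q1)–(Q3). Section 3 studies search directions, bounds the cost of a cycle and states the algorithm. Section 4 gives examples, and Section 5 concludes.

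## 2. A filled function on complex space and its properties

The norm $\|\cdot\|$ is Euclidean, and $F'$ is the Jacobian matrix of $F$. We first show when (A) holds.

**Lemma 2.1.** *Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial map.*

1. *If the $F_i$ are nonconstant and their leading forms have no common zero except $0$, then (A) holds with $J=1$ and $\alpha=1$.*
2. *If $\|F(z)\|\to\infty$ as $\|z\|\to\infty$, then (A) holds with $J=1$.*
3. *In every case, $F-v$ satisfies (A) for all $v$ outside a proper algebraic subset.*

*Proof.* In case 1, $\max_i|F_i(z)|^{1/\deg F_i}\ge c\|z\|$ for some $c>0$ and all large $z$. In case 2, $\max\{\|z\|:\|F(z)\|\le R\}$ is a finite semialgebraic function of large $R$, so it grows at most polynomially.

For case 3 it suffices to obtain the inequality in (A) with some $J\not\equiv0$. Then $J(\cdot+v)$ serves for $F-v$ whenever $J(v)\ne0$. If the $F_i$ are algebraically dependent, choose $J$ with $J(F)\equiv0$. Otherwise each $z_i$ satisfies a polynomial equation over $\mathbb C[F]$ with a nonzero leading coefficient $J_i(F)$. Hence $J_i(F)z_i$ satisfies a monic equation over $\mathbb C[F]$, and is bounded by a constant times a power of $1+\|F\|$. Take $J=\prod_iJ_i$. □

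Case 1 applies to the gradient of $f+t\sum_ix_i^d$ for all but finitely many $t$, because the resultant of its degree $d-1$ parts is a nonzero polynomial in $t$. Sufficiently small perturbations keep the minimizers in the interior of $X$. Thus (A) can always be arranged if an approximate solution of (P) is acceptable.

From here through Section 3.2, $F$ may be any polynomial map of degree at most $d$ that satisfies (A) and has a zero. By (A), $F$ is proper over the connected set $\{J\ne0\}$. It is therefore a finite branched covering of that set [17, Chapter 15]. Let $\mu$ be its number of sheets. Every fibre over this set has $\mu$ points counted with multiplicity, and a generic fibre has $\mu$ distinct points. In particular, $S$ is finite.

Let $Z\subseteq S$. A polynomial $\Delta\not\equiv0$ and an integer $N\ge1$ form a *deflating pair* for $Z$ if

$$\frac{|\Delta(z)|\,(1+\|z\|)}{\|F(z)\|^N}\to0\quad\text{as } z\to Z\text{ and as }\|z\|\to\infty. \tag{2.1}$$

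Given such a pair, the proposed filled function is

$$p(z)=N\log\|F(z)\|-\log|\Delta(z)|-\tfrac12\log(1+\|z\|^2). \tag{2.2}$$

It is real analytic on the dense open set $U=\{F\ne0,\ \Delta\ne0\}$. At other points, define $p$ as its lower limit from $U$. This makes $p$ lower semicontinuous, with values in $[-\infty,+\infty]$.

The next lemma is the reason for working in complex space. Computations of this type occur in Morse-theoretic proofs of the Lefschetz theorem [2].

**Lemma 2.2.** *At each $z\in U$ there is a unit vector $v$ with $F'(z)v\in\mathbb C\,F(z)$. For every such $v$, the second derivatives of $p$ in the real directions $v$ and $iv$ satisfy*

$$\partial_v^2p(z)+\partial_{iv}^2p(z)\le-\frac{2}{(1+\|z\|^2)^2}.$$

*Proof.* The map $v\mapsto F'(z)v$ modulo $F(z)$ goes from a space of dimension $n$ to one of dimension $n-1$, so it has a nonzero kernel. For a unit vector $v$ in this kernel,

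$$F(z+\zeta v)=(1+\beta\zeta)\bigl(F(z)+\zeta^2R(\zeta)\bigr)$$

near $\zeta=0$, with $\beta\in\mathbb C$ and $R$ holomorphic. Hence $\log\|F(z+\zeta v)\|$ is harmonic up to $O(|\zeta|^3)$, and its Laplacian vanishes at $0$. The function $\log|\Delta(z+\zeta v)|$ is harmonic near $0$. The Laplacian of $\frac12\log(1+\|z+\zeta v\|^2)$ at $0$ is

$$2\,\frac{1+\|z\|^2-|\langle v,z\rangle|^2}{(1+\|z\|^2)^2}\ge\frac2{(1+\|z\|^2)^2}.\qquad\square$$

**Theorem 2.1.** *If $(\Delta,N)$ is a deflating pair for $Z$, then $p$ satisfies (Q1)–(Q3). In particular, $Z\ne S$.*

*Proof.* Property (Q1) follows from (2.1). A coercive lower semicontinuous function has a minimizer, which gives (Q3). By Lemma 2.2, no point of $U$ is a local minimizer. On $Z$, and at zeros of $\Delta$ outside $S$, we have $p=+\infty$. These points are not local minimizers, because $U$ is dense. Only $S\setminus Z$ remains. □

It remains to find a deflating pair. In the following case it can be built from the known points alone, by the dimension count familiar from transcendence theory.

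**Theorem 2.2.** *Let $\delta\ge1$ be an integer and let $Z$ consist of $k<\delta^n$ points. There is a pair $(\Delta,N)$, depending only on $Z$ and $\delta$, that is deflating for every $F$ which has the points of $Z$ as simple zeros and satisfies $\liminf_{\|z\|\to\infty}\|F(z)\|/\|z\|^\delta>0$.*

*Proof.* Vanishing to order $N+1$ on $Z$ imposes $k\binom{N+n}{n}$ linear conditions. The polynomials of degree at most $\delta N-2$ form a space of dimension $\binom{\delta N-2+n}{n}$. The ratio of these two binomial coefficients tends to $\delta^n>k$. For large $N$, a nonzero polynomial $\Delta$ in this space therefore meets the conditions. The quotient in (2.1) is then $O(\operatorname{dist}(z,Z))$ near $Z$ and $O(1/\|z\|)$ at infinity. □

This polynomial may be expensive to compute, and the growth assumption is stronger than (A). Both drawbacks are removed by Hermite's simultaneous approximation, used with homogeneous parts as in Cuyt's multivariate Padé approximants [6].

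Let $k$ be the sum of the multiplicities of the points of $Z$, and put

$$\ell=k+nd+2,\qquad r=\alpha\ell,\qquad m=kr,\qquad N=(m+1)(m+r). \tag{2.3}$$

**Lemma 2.3.** *Let $W(w,\tau)=\tau^k+\sum_{i<k}c_i(w)\tau^i$, with the $c_i$ holomorphic near $0\in\mathbb C^n$. There is a polynomial $q(w)\not\equiv0$ of degree at most $N-r$ such that $qW$ has no terms of degrees $N-r+1,\dots,N$ in $w$.*

*Proof.* Let $c_{i,\nu}$ be the homogeneous part of $c_i$ of degree $\nu$. Form the $m\times(m+1)$ matrix

$$T(w)=\bigl(c_{i,\nu-a}(w)\bigr),$$

whose rows are indexed by $0\le i<k$ and $m<\nu\le m+r$, and whose columns are indexed by $0\le a\le m$.

Let $\rho$ be its generic rank. Choose a $\rho\times\rho$ submatrix whose determinant is not identically zero, and adjoin one more column. The signed maximal minors of this submatrix, completed by zeros, form a nonzero vector $(q_0,\dots,q_m)$. An empty determinant is $1$. This vector lies in the kernel of $T(w)$, since all minors of order $\rho+1$ vanish.

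Each $q_a$ is homogeneous of degree $h+a$, where $h$ is the sum of the chosen indices $\nu$ minus the sum of the chosen column indices. We have $h\le m(m+r)$. Multiplying by a power of $w_1$, we make $h=m(m+r)$, so that $h+m=N-r$.

Put $q=\sum_aq_a$. It is nonzero because the summands have distinct degrees. The part of $qc_i$ of degree $h+\nu$ is $\sum_aq_ac_{i,\nu-a}$, which vanishes for $m<\nu\le m+r$. □

Let $Q$ be the part of $qW$ of degree at most $N-r$ in $w$. It is a polynomial whose coefficient of $\tau^k$ is $q$, and

$$Q(w,\tau)=q(w)W(w,\tau)+O\bigl(\|w\|^{N+1}(1+|\tau|)^k\bigr)\quad\text{as }w\to0. \tag{2.4}$$

We now choose $W$. Fix a linear form $u$ that takes $\mu$ distinct values on some generic fibre of $F$, and hence on all nearby fibres. Almost every linear form has this property. For small $w$, let $y_1,\dots,y_k$ be the solutions of $F(y)=w$ near $Z$, counted with multiplicity, and set

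$$W(w,\tau)=\prod_{j=1}^k\bigl(\tau-u(y_j)\bigr).$$

Its coefficients are bounded, and holomorphic off the branch locus, so they are holomorphic near $0$. Define

$$\Delta(z)=J(F(z))^\ell\,Q\bigl(F(z),u(z)\bigr). \tag{2.5}$$

**Theorem 2.3.** *Assume (A). If $Z\ne S$, then (2.3) and (2.5) give a deflating pair for $Z$, so $p$ satisfies (Q1)–(Q3). If $Z=S$, then $\Delta\equiv0$.*

*Proof.* Near $Z$ we have $W(F(z),u(z))=0$. Hence (2.4) gives $\Delta=O(\|F\|^{N+1})$ there. The degree bounds on $Q$, together with (A), give

$$|\Delta(z)|\le C_1|J(F)|^\ell(1+\|F\|)^{N-r}(1+\|z\|)^k\le C_2\,\frac{(1+\|F\|)^N}{(1+\|z\|)^{nd+2}}. \tag{2.6}$$

By (A), $\|F(z)\|$ is bounded away from zero for large $z$. Both limits in (2.1) follow. If $Z=S$, Theorem 2.1 now forces $\Delta\equiv0$.

Suppose that $Z\ne S$, so that $k<\mu$. The polynomial $J(F)$ is nonzero on $S$. If $\Delta\equiv0$, then $Q(F,u)\equiv0$. For all $w$ in an open set, $Q(w,\cdot)$ would then have $\mu>k$ distinct roots. Its leading coefficient $q(w)$ would vanish on that set, a contradiction. □

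If the points $z_j$ of $Z$ are simple, $\Delta$ need not be expanded into monomials. Given $z$, put $w=F(z)$ and solve $F(y_j(t))=tw$, $y_j(0)=z_j$, as power series to order $m+r$. This gives the numbers $c_{i,\nu}(w)$. Determinants of order at most $m$ give the $q_a(w)$, and

$$Q(w,\tau)=\sum_{a=0}^m q_a(w)\Bigl(\tau^k+\sum_{i<k}\ \sum_{\nu\le m-a}c_{i,\nu}(w)\tau^i\Bigr).$$

The submatrix is selected once, at a random value of $w$. An evaluation thus takes a number of arithmetic operations polynomial in $n,d,k,\alpha$ and the sizes of $F$ and $J$.

## 3. Implementation and solution algorithm

### 3.1. Search directions

Lemma 2.2 supplies a search direction that does not depend on $Z$. Where $F'$ is invertible, it is the Newton direction. Four trial points on the complex line in this direction suffice in every dimension.

At $z\in U$, choose $v$ as in Lemma 2.2. For $\lambda=1,\frac12,\frac14,\dots$, examine $z\pm\lambda v$ and $z\pm i\lambda v$. Stop if a trial point lies in $S\setminus Z$. Otherwise move to the first trial point $z'\in U$ with

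$$p(z')\le p(z)-\frac{\lambda^2}{4(1+\|z\|^2)^2}.$$

**Theorem 3.1.** *Let $p$ come from a deflating pair. From every initial point in $U$, this search either stops in $S\setminus Z$ or produces a bounded sequence whose accumulation points all lie in $S\setminus Z$.*

*Proof.* By Lemma 2.2, the mean of $p$ over the four points is at most

$$p(z)-\frac{\lambda^2}{2(1+\|z\|^2)^2}+O(\lambda^3),$$

uniformly on compact subsets of $U$. So a step is always accepted, and on each such subset its decrease is bounded below by a positive constant. Since $p$ is bounded there, only finitely many iterates lie in the subset. The iterates stay in a compact sublevel set of $p$, whose points outside $U$ belong to $S\setminus Z$. □

For steepest descent, the successful initial points have full measure.

**Theorem 3.2.** *Let $p$ come from a deflating pair. For almost every $z_0\in\mathbb C^n$, the steepest descent trajectory of $p$ from $z_0$ has finite length and converges to a point of $S\setminus Z$.*

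*Proof.* Up to parametrization, it is a gradient trajectory of the semialgebraic function $e^{-p}$ in the bounded open set $U\cap\{p<p(z_0)+1\}$. Such trajectories have finite length [12, Theorem 2]. The limit therefore exists, and it lies in $S\setminus Z$ or is a critical point of $p$ in $U$.

We exclude the second case as in [14]. At a critical point the Hessian has a negative eigenvalue, by Lemma 2.2. By the centre-stable manifold theorem [19, Theorem III.7], this point has a neighbourhood in which the forward trajectories that never leave lie in a null set. Countably many such neighbourhoods cover the critical set. A trajectory converging to a critical point eventually stays in one of them. Since the flow maps at integer times are local diffeomorphisms, the initial points of these trajectories form a null set. □

### 3.2. A search of polynomial cost

The preceding searches may be slow in narrow curved valleys. We now replace the Newton line by a Taylor polynomial of the Newton curve. Taylor predictors are common in path tracking [10]. The additional device here is a bounded correction to the filled function that guarantees a fixed mean decrease, however short the step is.

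In this subsection $F$ and $J$ have rational coefficients, and $\|F'(a)^{-1}\|\le\kappa$ at every $a\in S$. The algorithm is given an integer $s\ge2$ that bounds

$$n,\quad d,\quad \deg J,\quad \alpha,\quad \log_2C,\quad \log_2\kappa,$$

and the bit lengths of $F$ and $J$, written as lists of monomials.

Let $D=\det F'$, let $V=\operatorname{adj}(F')F$ be Branin's vector field [3], and let $\mathcal L=\sum_iV_i\,\partial/\partial z_i$. For each of the two polynomial maps $\Phi(z)=(1,z)$ and $\Phi=F$, put

$$\Phi^{(j)}=\mathcal L^j\Phi/j!.$$

These are the Taylor coefficients of $\Phi$ along the flow of $V$. Since $\mathcal LF=D\cdot F$, each $F^{(j)}(z)$ is a scalar multiple of $F(z)$.

Fix $M\ge2$. Let $K\ge4M^2$ bound $\|V\|$ and both $\|\Phi\|$ on $\{\|z\|_\infty\le2M+1\}$. We can take $\log K$ polynomial in $s$ and $\log M$. The flow from a point with $\|z\|_\infty\le2M$ stays in that set for complex times $|t|\le1/K$, so Cauchy's estimate gives $\|\Phi^{(j)}(z)\|\le K^{j+1}$. For an integer $L\ge1$, put

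$$\sigma=\frac1{(L+1)\log_2K},\qquad n_1=(2n+1)L,\qquad \gamma=\frac{\sigma^2}{1024\,n_1}.$$

Choose the least $L$ with $3NKM2^{-L}\le\gamma$. Then $L$ and $1/\gamma$ are polynomial in $s$, $\log M$ and $\log N$. Define

$$b(z)=\frac1{2n_1}\sum_\Phi\sum_{j<L}\sum_i|\Phi^{(j)}_i(z)|^\sigma .$$

There are $n_1$ terms, so $0\le b\le1$ when $\|z\|_\infty\le2M$. The search curve at $z$ is

$$y(\zeta)=\sum_{j=0}^L\frac{\mathcal L^jz}{j!}(\lambda\zeta)^j,\qquad
\lambda=\frac14\min_{\Phi,\ 1\le j\le L}\left(\frac{\|\Phi(z)\|_\infty}{\|\Phi^{(j)}(z)\|_\infty}\right)^{1/j}, \tag{3.1}$$

where terms with a zero denominator are omitted.

Write $\mathbb E$ for the mean over $|\zeta|=1$. We use the following consequence of Weissler's hypercontractive inequality [21]: for a polynomial $A$ and $0<\sigma\le2$,

$$\mathbb E|A|^\sigma\ge\Bigl(|A(0)|^2+\frac\sigma2|A'(0)|^2\Bigr)^{\sigma/2}. \tag{3.2}$$

**Lemma 3.1.** *Suppose that $\|z\|_\infty$, $1/\|F(z)\|_\infty$ and $1/\|V(z)\|_\infty$ are at most $M$. Let $P$ be a polynomial with $P(z)\ne0$, and put $\psi=N\log\|F\|-\log|P|-b$. Then, for $|\zeta|\le1$,*

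$$\|y(\zeta)\|_\infty\le\tfrac43M,\qquad \|F(y(\zeta))\|\ge\tfrac12\|F(z)\|,$$

*and $\mathbb E\,\psi(y(\zeta))\le\psi(z)-\gamma$.*

*Proof.* By the choice of $\lambda$,

$$\lambda^j\|\Phi^{(j)}(z)\|_\infty\le4^{-j}\|\Phi(z)\|_\infty,\qquad 0\le j\le L. \tag{3.3}$$

Hence $\|y\|_\infty\le\frac43M$ for $|\zeta|\le1$, and $\|y\|_\infty\le2M$ for $|\zeta|\le2$.

The Taylor coefficients of $F(y(\zeta))$ of orders $j\le L$ are $\lambda^jF^{(j)}(z)$. Thus

$$F(y(\zeta))=E(\zeta)F(z)+R(\zeta),$$

where $E$ is a scalar polynomial with $E(0)=1$, and $R$ contains the terms of order above $L$. On the unit disc, (3.3) gives $|E-1|\le\frac13$. Cauchy's estimate on $|\zeta|=2$ gives $\|R\|\le K2^{-L}$ there. Consequently

$$\|R\|\le\frac{\gamma}{2N}\,|E|\,\|F(z)\|.$$

This proves the lower bound on $\|F(y)\|$. Since $\log|E|$ is harmonic, it also gives

$$N\,\mathbb E\log\|F(y)\|\le N\log\|F(z)\|+\gamma/2. \tag{3.4}$$

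The function $\log|P(y)|$ and all terms of $b(y)$ are subharmonic in $\zeta$. Their means are therefore at least their values at $0$. We show that one term of $b$ gains a definite amount.

Choose $\Phi$ and $j\ge1$ giving equality in (3.3), and a coordinate $i$ at which $\Phi^{(j)}(z)$ has largest modulus. Put $A(\zeta)=\Phi_i^{(j-1)}(y(\zeta))$. Then $A'(0)=j\lambda\Phi_i^{(j)}(z)$, so

$$|A'(0)|=\frac j4\,\|\Phi(z)\|_\infty(4\lambda)^{1-j}.$$

By (3.3) at $j-1$, we have $|A(0)|\le4|A'(0)|$. The case $\Phi=(1,z)$, $j=1$ of (3.3) gives $4\lambda\le M^2$. Hence $|A'(0)|\ge K^{-L}$ and $|A'(0)|^\sigma\ge\frac12$.

For $c>0$, the function $(t+c)^{\sigma/2}-t^{\sigma/2}$ decreases in $t\ge0$. Therefore (3.2) yields

$$\mathbb E|A|^\sigma-|A(0)|^\sigma\ge(4|A'(0)|)^\sigma\bigl[(1+\sigma/32)^{\sigma/2}-1\bigr]\ge\frac{\sigma^2}{256}.$$

So $\mathbb E\,b(y)\ge b(z)+2\gamma$. Together with (3.4), this proves the lemma. □

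**Theorem 3.3.** *Assume (A), rational data and simple zeros, with $s$ as above. There are an absolute constant $c$ and a randomized algorithm with the following property. Given $k$ distinct zeros to precision $2^{-s^c}$, it uses $(s+k)^{O(1)}$ bit operations and returns either a further zero to that precision or "failure". If $k<\mu$, it returns a further zero with probability at least $1/2$.*

*Proof.* Call a positive number *moderate* if it is at most $2^{(s+k)^{O(1)}}$, with an absolute constant in the exponent. The moderate constants $K_1,\dots,K_5,M\ge2$ below can be fixed in advance as functions of $s$ and $k$. Note that $N$ is polynomial in $s+k$.

*Step 1: local inverses.* By (A), every zero has norm at most $C/|J(0)|$. The quantitative inverse function theorem gives $\varepsilon_0\le1$, with $\log(1/\varepsilon_0)=s^{O(1)}$, such that:

- each $a\in S$ has a $2\kappa$-Lipschitz holomorphic branch $y_a$ of $F^{-1}$ on $\|w\|<2\varepsilon_0$, with $y_a(0)=a$;
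- distinct zeros are more than $8\kappa\varepsilon_0$ apart, and Newton's method converges quadratically to $a$ from within distance $4\kappa\varepsilon_0$;
- $|J(w)|\ge|J(0)|/2$ for $\|w\|<2\varepsilon_0$.

Here we may take $\kappa=2^s$. The fibres have $\mu$ points, so every $z$ with $\|F(z)\|<2\varepsilon_0$ lies on exactly one of these branches. Let $Z=\{z_1,\dots,z_k\}$. Until Step 6, assume $k<\mu$ and fix $a\in S\setminus Z$.

*Step 2: the pair from rounded data.* Choose the coefficients of $u$ independently from $\{1,\dots,16(k+1)\}$. With probability at least $15/16$,

$$|u(a-z_j)|\ge\tfrac12\|a-z_j\|_\infty\quad\text{for all } j. \tag{3.5}$$

Indeed, once the other coefficients are fixed, at most one value of the coefficient at a largest coordinate of $a-z_j$ violates the $j$-th inequality.

Refine each $z_j$ to a point $\tilde z_j$ with rational real and imaginary parts, within a distance $\eta$ to be fixed in Step 4. Let $W$ be as in Section 2. Define $\tilde W$ in the same way from the branches $y_{z_j}(w+F(\tilde z_j))$, whose Taylor coefficients can be computed exactly from $\tilde z_j$.

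Apply Lemma 2.3 to $\tilde W$, selecting the submatrix at a random point of $\{1,\dots,16N\}^n$. The minors have degree at most $N$. By the Schwartz–Zippel lemma, this point has the generic rank with probability at least $15/16$. Define $Q$ and $\Delta$ accordingly. For the analysis, scale them so that $\max_{\|w\|\le1}|q(w)|=1$. The search will use only differences of $\psi$, which this scaling does not affect.

On $\|w\|\le\varepsilon_0$, the coefficients of $\tilde W$ are moderately bounded. They differ from those of $W$ by at most a moderate multiple of $\eta$. Cauchy's estimates for the homogeneous parts of $q\tilde W$ give a moderate $K_1$, independent of $\eta$, such that

$$|Q(w,\tau)|\le K_1(1+\|w\|)^{N-r}(1+|\tau|)^k\quad\text{for all }w, \tag{3.6}$$

$$|Q-qW|\le K_1(\|w\|^{N+1}+\eta)(1+|\tau|)^k\quad\text{for }\|w\|\le\varepsilon_0/2. \tag{3.7}$$

Put $P=D\Delta$ and $G=|P|/\|F\|^N$. The factor $D$ will keep the search away from the zeros of $V$.

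*Step 3: the initial point.* By (3.5) and (3.7), there is a moderate $K_2$ such that, for $\|w\|\le1/K_2$,

$$|Q(w,u(y_a(w)))|\ge|q(w)|/K_2-K_2(\|w\|^{N+1}+\eta).$$

Put $\omega=1/(4K_2^2)$ and require $\eta\le\omega^{N+1}$. Since $\deg q\le N$, some $w$ of norm $\omega$ has $|q(w)|\ge\omega^N$. For this $w$, the right side is at least $\omega^N/(2K_2)$.

Thus $1/|P|$ is moderate at $y_a(w)$, a point of moderate norm. The degree of $P$ is polynomial in $s+k$. It follows that $1/\max_{\mathbb T}|P|$ is moderate, where $\mathbb T=\{|z_1|=\dots=|z_n|=1\}$ is the unit torus.

Mahler's inequality [16] implies that the mean over $\mathbb T$ of $\log_2(\max_{\mathbb T}|P|/|P|)$ is at most $n\deg P$. Apply Markov's inequality to this function, and likewise with $F_1$ in place of $P$. With probability at least $7/8$, a uniform point $z_0\in\mathbb T$ satisfies

$$G(z_0)\ge1/K_3,\qquad\|F(z_0)\|\ge1/K_3$$

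for a moderate $K_3$. By (3.6), these bounds survive rounding $z_0$ to polynomially many bits, after enlarging $K_3$.

*Step 4: the known zeros are shielded.* On a branch through a point of $Z$ we have $W(F,u)=0$. If $\vartheta/4\le\|F\|\le\vartheta\le\varepsilon_0/2$ there, then (3.7) gives

$$G\le K_4\bigl(\vartheta+\eta(4/\vartheta)^N\bigr).$$

Take $\vartheta=\min\{\varepsilon_0/2,\ 1/(8K_3K_4)\}$. Then fix $\eta\le\min\{\omega,\vartheta/4\}^{N+1}$, small enough for Step 2 and with $1/\eta$ moderate. At all such points,

$$G\le1/(4K_3). \tag{3.8}$$

*Step 5: the search.* As in (2.6), (3.6) and $\deg D\le nd$ give

$$G(z)\le K_5(1+1/\|F(z)\|)^N(1+\|z\|)^{-2}.$$

So $G$ is moderately bounded on $\{\|F\|\ge\vartheta/4\}$, and $\|z\|$ is moderately bounded on

$$\Sigma=\{\|F\|\ge\vartheta/4,\ \ G\ge1/(3K_3)\}.$$

On $\Sigma$, the quantity $1/|D|=|\Delta|/(G\|F\|^N)$ is moderate. Since $F'V=D\cdot F$, so is $1/\|V\|$. Choose a moderate $M$ such that $G\le M$ on $\{\|F\|\ge\vartheta/4\}$ and Lemma 3.1 applies throughout $\Sigma$. Put $\psi=-\log G-b$ and $H=1+\log(3K_3M)$.

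Start at $z=z_0$. While $\|F(z)\|>\vartheta$, draw $\zeta$ uniformly from the unit circle and round $y(\zeta)$ to a point $z'$. Compute $\psi(z)-\psi(z')$ to within $\gamma/8$, and move to $z'$ if the computed value is at least $\gamma/4$.

Each accepted step lowers $\psi$ by at least $\gamma/8$. By Lemma 3.1, trial points satisfy $\|F\|\ge\vartheta/4$ and $0\le b\le1$. Hence accepted points satisfy $G\ge G(z_0)/e$ and remain in $\Sigma$. Moreover, $\psi\ge\psi(z_0)-H$ at all trial points, whether rounded or not. There are therefore at most $8H/\gamma$ accepted steps.

The decrease at an unrounded trial point is at most $H$, and its mean is at least $\gamma$. It is thus at least $\gamma/2$ with probability at least $\gamma/(2H)$. At such a point $1/|P|$ and $1/\|F\|$ are moderate. The polynomials in $\psi$ have moderate derivatives there, and $t^\sigma$ is $\sigma$-Hölder. Polynomially many bits for $\zeta$, $\lambda$ and $z'$ therefore keep the rounding error in $\psi$ below $\gamma/8$, and the trial is accepted.

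The expected number of trials is consequently $O(H^2/\gamma^2)$. The final point lies in $\Sigma$ and has $\|F\|\le\vartheta$. By Step 1 and (3.8), it lies on the branch of a zero outside $Z$, which Newton's method then computes.

*Step 6: cost and verification.* A trial requires truncated power series and determinants of polynomial order, with entries of polynomial bit length. It also requires logarithms and powers to polynomial precision. Impose a polynomial time limit equal to sixteen times the bound on the expected cost. The total probability of failure is then at most $5/16$.

In every run, including the case $k=\mu$, return a point only if its residual is at most $\vartheta$ and its Newton limit differs from the known zeros. The separation in Step 1 makes this decidable in polynomial time. □

### 3.3. Algorithm

The results above give the following method for (P) under (A).

1. Choose a random linear form $u$ and set $Z:=\emptyset$.
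2. Construct $\Delta$ by (2.3) and (2.5).
3. Choose a random $z_0\in\mathbb C^n$. If $\Delta(z_0)=0$, go to 5.
4. Minimize (2.2) from $z_0$ by either search of Section 3.1. Add an accumulation point of the search to $Z$, and go to 2.
5. Return a point of $Z\cap X$ with the least value of $f$.

**Theorem 3.4.** *Let $F=\nabla f$ satisfy (A).*

1. *Suppose that arithmetic and limits are exact and that the random choices have densities. With probability one, the algorithm performs exactly $|S|$ local minimizations and returns a global minimizer of (P). Degenerate stationary points are allowed.*
2. *Suppose that the assumptions of Theorem 3.3 hold and that $X$ is a rational box of bit length at most $s$. With probability at least $3/4$, a point $x\in X$ with $f(x)\le\min_Xf+\varepsilon$ can be found in time polynomial in $s$, $\mu$ and $\log(1/\varepsilon)$.*

*Proof.* By Theorem 2.3, Step 3 almost surely stops the cycle exactly when $Z=S$. By Theorems 3.1 and 3.2, each earlier cycle adds a new point. The global minimizers belong to $S\cap X$. This proves the first statement.

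For the second, replace each cycle by up to $s^2+2$ independent runs of Theorem 3.3, and stop when all of them fail. Since $\mu\le d^n\le2^{s^2}$, the probability of stopping too early is at most $1/4$. Refine all zeros by Newton's method, project their real parts onto $X$, and return the best point. □

## 4. Examples

The following examples are worked by hand. No numerical experiments are reported.

**Example 1** (camel functions, Problems 2 and 3 in [22]). The leading forms of the gradients are $(x_1^5,\ 2x_2-x_1)$ and $(2x_1^5,\ 16x_2^3)$. Thus $J=1$ and $\alpha=1$, with $\mu=5$ and $\mu=15$ respectively. The algorithm certifies the global minimum after at most 5 and 15 local minimizations.

**Example 2** (Treccani function, Problem 4 in [22]). Here $F=(4x_1(x_1+1)(x_1+2),\ 2x_2)$. At infinity, $|x_1|=O(\|F\|^{1/3})$ and $\|x\|=O(\|F\|)$. Hence $(x_1^4,\,3)$ is a deflating pair for $\{(0,0)\}$, and $(x_1^7(x_1+1)^7,\,6)$ is one for $\{(0,0),(-1,0)\}$. In the second case the only local minimizer of $p$ on $\mathbb C^2$ is $(-2,0)$. Much smaller exponents than (2.3) can therefore suffice.

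**Example 3** (Rosenbrock function). For $f=100(x_2-x_1^2)^2+(1-x_1)^2$, the equation $F(x)=w$ gives $2(1-w_2)x_1=w_1+2$ and $x_2=x_1^2+w_2/200$. The map is not proper, but (A) holds with $J=(1-w_2)^2$ and $\alpha=3$.

**Example 4** ($n$-dimensional quartics). Let $f=\sum_ix_i^4+g$, where $g$ is any cubic. Then $\mu=3^n$. The function (1.1) loses coercivity after three zeros, whereas (2.2) satisfies (Q1)–(Q3) until the last zero is found. For rational $g$ and simple zeros, the $(k+1)$-th zero costs time polynomial in $k$, the input size and $\log\kappa$.

## 5. Conclusions

For polynomials satisfying (A), the uncertainty in a filled function cycle can be removed by passing to complex space. One generic initial point suffices, the complex Newton line always contains a descent step, and the vanishing of $\Delta$ certifies that the search is complete. For rational data with simple zeros, a cycle has cost polynomial in $s$ and the number of known points.

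The curse of dimensionality remains in the number of cycles, which can reach $(d-1)^n$. The method also needs $J$ and $\alpha$, which can be large for maps outside case 1 of Lemma 2.1. The polynomial bounds have not been optimized and are far from practical. Smaller deflating pairs, and an extension to trigonometric objectives such as those tested in [22], are natural next questions.
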